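# When Correlation Can Replace a Trusted Curator: Block Mechanisms for Utility-Privacy Tradeoff in Gaussian Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents observe correlated Gaussian data and each send one message to a fusion center. The center should estimate a public parameter as accurately as from the raw data, and a private parameter no better than from its prior. With linear sanitization, this arbitrarily strong utility-privacy tradeoff (ASUP) requires an orthogonality condition at every agent. We allow arbitrary mechanisms on blocks of independent samples, with no shared secret and no interaction. Utility and privacy are measured by mean squared error, and the losses are required to vanish asymptotically.

We show that reduction modulo one public lattice can then replace a trusted curator. Suppose that the public or the private parameter is scalar, and that the private parameter is independent of the others and has a large enough prior variance. Then ASUP is achievable exactly when a curator could achieve it. We also prove a converse for emulating a curator that holds for all block mechanisms. The achievability and converse bounds meet in three families:

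- two agents computing a sum of vectors;
- any number of scalar agents computing a sum, under a covariance condition that includes the exchangeable case;
- any number of scalar agents computing their differences, when they see a common signal in independent disturbances.

In the last family, with $S$ agents and disturbances of unit variance, the threshold on the variance of the common signal is $S^{1/(S-1)}-1/S$.

## I. Introduction

Sensor readings collected for one purpose often reveal something else. Several sensors may be deployed to measure local deviations, for instance, while a sensitive signal common to all sites appears in every reading. A trusted curator could subtract the readings from one another and publish only the differences. Without a curator, each sensor must sanitize its reading alone, although the signal to be removed can be identified only from the readings together.

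Wang, Song and Tay [1] formalized this difficulty in a linear Gaussian model. They asked when local sanitization can give perfect utility together with arbitrarily strong privacy. For linear compression and Gaussian noise, and with a Gaussian prior, their answer is a system of matrix equations, one for each agent. A curator needs only the sum of these equations to hold. They left nonlinear mechanisms for future work.

In this paper, we ask whether this gap is the price of decentralization or of linearity. Either can be the case, and in several families of networks we find the exact boundary. On one side, the correlation in the data does the work of a secret key and decentralization costs nothing asymptotically. On the other side, no mechanism of any block length can match the curator.

### A. Related Work

Estimation-theoretic privacy for a single data holder is studied in [2], [3]. With several data holders, correlated noise or secret keys can recover the performance of a curator [4]–[6]. These resources must be set up in advance, and our agents do not have them. The papers [7], [8] give inner and outer bounds for distributed function computation, with leakage measured by an information rate. Our criterion is the estimation error of [1], which can be maximal even when the information leakage is positive.

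Our mechanism builds on structured source coding. Körner and Marton [9] computed a sum by having both encoders use the same linear code. Lattice versions for Gaussian sources appear in [10], [11], and decoding conditions indexed by integer matrices appear in [12]. Ling, Luzzi and Bloch [13] showed that a Gaussian vector reduced modulo a suitable lattice is almost uniform, even given correlated side information. Hiding individual symbols or fixed functions of a long block goes back to [14], [15]. We make one lattice do both jobs: it resolves the public combinations and masks the remaining ones.

The main new ingredient is the converse. It introduces an auxiliary variable that makes the observations conditionally independent, as in [16]. It also uses Gaussian interpolation [17] and the Moreau envelope [18] to turn mean-square guarantees into an entropy bound. We know of no earlier converse of this kind for decentralized estimation privacy.

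### B. Our Contributions

We consider Gaussian priors and nondegenerate noise throughout.

1. We give an entropy condition under which a lattice mechanism discloses prescribed integer combinations of the observations. Under this condition, it reveals almost nothing more about any fixed statistic of small enough rate (Theorem 1).
2. Suppose that the private parameter is independent of the other parameters and has large variance. Under a rank assumption that holds whenever the public or private parameter is scalar, the per-agent conditions of [1] can be replaced by their sum (Theorem 2).
3. We derive necessary conditions for emulating a curator that releases any linear statistic. They hold for all block mechanisms, including those with public randomness (Theorem 3).
4. We obtain exact thresholds for the three families in the abstract, apart from the case of equality (Theorems 4 and 5). These are also the thresholds for ASUP when the public and private estimates are uncorrelated and together determine the observations.

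Section II states the problem and Section III presents the mechanism. Section IV contains the conditions for ASUP. Section V evaluates examples, and Section VI concludes.

*Notations:* We write $[S]=\{1,\dots,S\}$, $y_K=(y_i)_{i\in K}$ and $K^c=[S]\setminus K$. A block of $n$ independent copies of $a$ is $a^n$. Differential entropy and mutual information, in nats, are $h$ and $I$. An empty vector has entropy zero. The all-ones vector is $\mathbf 1$. The letter $C$ denotes constants that do not depend on $n$ or on the mechanism.

## II. Problem Formulation

Agent $i\in[S]$, where $S\ge2$, observes
$$y_i=H_ix+\xi_i\in\mathbb R^{N_i}.$$
Here $x\sim\mathcal N(0,P_0)$ and the stacked noise $\xi\sim\mathcal N(0,R)$ are independent, with $P_0,R\succ0$. Put
$$N_K=\sum_{i\in K}N_i,\quad N=N_{[S]},\quad \Sigma=HP_0H^{\top}+R,\quad \Psi=P_0H^\top\Sigma^{-1}.$$
The public parameter is $u=Ux$, and the private parameters are stacked into $g=Gx$. We assume $U\Psi\neq0$ and $G\ne0$.

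A *block mechanism* $\mathcal T$ acts on $n$ independent samples. Agent $i$ produces a message $M_i$ from $y_i^n$, its own coins, and a public seed $\omega$ independent of the data. There is no other restriction on the messages. We write $M_K=(\omega,(M_i)_{i\in K})$ for sets $K$, and $M=M_{[S]}$. Define
$$\operatorname{mmse}(a\mid M)=\tfrac1n\,\mathbb E\|a^n-\mathbb E[a^n\mid M]\|^2 .$$
The utility and privacy functions are
$$\mathsf u(\mathcal T)=1-\frac{\operatorname{mmse}(u\mid M)}{\operatorname{mmse}(u\mid y^n)},\qquad 
\mathsf p(\mathcal T)=\frac{\operatorname{mmse}(g\mid M)}{\operatorname{mmse}(g\mid y^n)}-1 .$$
For linear Gaussian mechanisms these agree with the Cramér–Rao criteria of [1]. For nonlinear mechanisms that bound need not be attained, so we use the actual error. Let $\mathsf p^{\max}$ be the value of $\mathsf p$ when nothing is sent.

**Definition 1.** ASUP is *achievable* if some sequence of block mechanisms has $\mathsf u\to0$ and $\mathsf p\to\mathsf p^{\max}$.

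Unlike [1], this definition asks for perfect utility only in the limit.

Now consider a curator that releases $z=Ay=\sum_iA_iy_i$, where $A$ has full row rank. Let $y^\perp=y-\mathbb E[y\mid z]$, and set
$$\varepsilon=\operatorname{mmse}(z\mid M),\qquad \eta=\tfrac1n\,\mathbb E\big\|\mathbb E[(y^\perp)^n\mid M]\big\|^2 .$$

**Definition 2.** The statistic $z$ *can be emulated* if some sequence of block mechanisms has $\varepsilon\to0$ and $\eta\to0$.

This property is unchanged by invertible linear maps of $z$ or of any single $y_i$. We call the network *complete* if $U\Psi y$ and $G\Psi y$ together determine $y$.

**Lemma 1.**

(i) A curator with access to $y^n$ can achieve ASUP if and only if
$$U\Psi HP_0G^\top=0. \tag{1}$$
In particular, (1) is necessary for ASUP.

(ii) If $z$ is independent of $g$, determines $U\Psi y$, and can be emulated, then ASUP is achievable.

(iii) Let the network be complete and satisfy (1), and let $z$ be a basis for the entries of $U\Psi y$. Then ASUP is achievable if and only if $z$ can be emulated.

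*Proof.* Put $\hat u=U\Psi y$ and $\hat g=G\Psi y$. The blocks of errors $u-\hat u$ and $g-\hat g$ are independent of $(y^n,M)$. Hence ASUP means that $\operatorname{mmse}(\hat u\mid M)\to0$ and $n^{-1}\mathbb E\|\mathbb E[\hat g^n\mid M]\|^2\to0$.

The matrix in (1) is $\operatorname{Cov}(\hat u,\hat g)$. For each sample $t$, it equals
$$\mathbb E\big[(\hat u_t-\mathbb E[\hat u_t|M])\hat g_t^\top\big]+\mathbb E\big[\mathbb E[\hat u_t|M]\,\mathbb E[\hat g_t|M]^\top\big].$$
Averaging over $t$ and applying Cauchy–Schwarz shows that it vanishes under ASUP. Conversely, under (1) a curator can release $\hat u$. This proves (i).

In (ii), $\hat g$ is uncorrelated with $z$ and is therefore a linear function of $y^\perp$. The claim follows, as does one direction of (iii).

For the other direction, completeness gives $y^\perp=F_1z+F_2\hat g$ for some matrices $F_1,F_2$. Conditioning on $z$ yields $F_1z=0$. Hence ASUP forces $\eta\to0$. ∎

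For comparison, [1, Theorem 2] requires $(U\Psi)_iH_iP_0G^\top=0$ for every $i$, where $(U\Psi)_i$ is the block of columns of agent $i$. Condition (1) is the sum of these equations.

**Remark 1.** Long blocks do not help linear mechanisms when every $A_i$ is injective. After local linear maps and Gaussian noise, the error covariance of $y^n$ is $(I_n\otimes\Sigma^{-1}+J)^{-1}$, where $J\succeq0$ is block diagonal across agents. In the semidefinite order, this is within constant factors of the block diagonal matrix $(I+J)^{-1}$. Hence $\operatorname{mmse}(y\mid M)\le C\varepsilon$, and this bound survives in the noiseless limit. Vanishing utility loss therefore exposes all the observations.

## III. Decentralized Lattice Transformation

After local invertible changes of coordinates, arrange $y$ as an $m\times k$ matrix $X$ in which each column belongs to one agent. The choice $m=1$, $k=N$ is always available. The block $X^n$ is an $mn\times k$ matrix.

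A lattice $L\subseteq\mathbb Z^k$ is *primitive* if it is the intersection of $\mathbb Z^k$ with a subspace. If the columns of $B_L$ form a basis of $L$, put
$$h(L)=h(XB_L).$$
This does not depend on the basis. Any such basis extends to a unimodular matrix $[B_L,B_L']$.

**The mechanism.** Fix $v\in\mathbb R$. The public seed is a Haar-random lattice $\Lambda\subset\mathbb R^{mn}$ of covolume $V=e^{nv}$. Each column of $X^n$ is released modulo $\Lambda$.

We start with a preliminary lemma.

**Lemma 2.**

(i) Let $1\le q<mn$, and let $f\ge0$ be a Borel function on $\mathbb R^{mn\times q}$. Then
$$\mathbb E\sum_{D\in\Lambda^q}f(D)=\sum_{L\subseteq\mathbb Z^q\ \text{primitive}}V^{-(q-\operatorname{rank}L)}\int_{DB_L=0}f(D)\,d(DB_L'). \tag{2}$$
The term $L=\mathbb Z^q$ is $f(0)$.

(ii) There is $s>0$ such that $\sum_Le^{-sh(L)}<\infty$, where $L$ ranges over the primitive lattices in $\mathbb Z^k$.

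*Proof.* See Appendix A. ∎

**Theorem 1.** Let $L_0\subseteq\mathbb Z^k$ be primitive and let $z=XB_{L_0}$. Suppose that
$$\Delta(L):=h(L)-h(L_0)-v(\operatorname{rank}L-\operatorname{rank}L_0)>0 \tag{3}$$
for every primitive $L$ with $L\subsetneq L_0$ or $L\supsetneq L_0$. Then there is $\gamma>0$ such that the following hold for all large $n$.

(i) The fusion center recovers $z^n$ exactly, except with probability at most $e^{-\gamma n}$.

(ii) There is a simulated view $M'$, generated from $(\Lambda,z^n)$ alone, with the following property. Let $\varphi$ be any possibly randomized statistic of $(x^n,y^n)$ that does not depend on $\Lambda$ and takes at most $e^{\gamma n}$ values. Then $(M,z^n,\varphi)$ and $(M',z^n,\varphi)$ are within $e^{-\gamma n}$ in total variation.

(iii) Both $\varepsilon$ and $\eta$ decay exponentially. In particular, $z$ can be emulated.

*Proof.* By Lemma 2(ii), the values in (3) have a minimum $\Delta_0>0$. Put $\delta=\Delta_0/(2N)$. The same lemma gives
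$$\sum_Le^{-n(\Delta(L)-\delta N)}\le Ce^{-n\Delta_0/2}, \tag{4}$$
where the sum is over the lattices in (3).

Call a block of a centered nondegenerate Gaussian vector *typical* if its empirical second-moment matrix lies between $1-\delta$ and $1+\delta$ times the covariance. Atypical blocks have exponentially small probability. At a typical block, every full-rank linear image of the vector has $n$-fold density within a factor $e^{n\delta N/2}$ of $e^{-nh}$, where $h$ is the entropy of that image.

(i) The messages determine $z^n$ modulo $\Lambda$, column by column. The decoder outputs the unique typical element of this coset, or zero if there is no unique one.

Fix a typical $z^n$, and identify $L_0$ with $\mathbb Z^q$. We count the other typical elements of the coset using (2). The term indexed by $L\subsetneq L_0$ is $V^{-(q-\operatorname{rank}L)}$ times the volume of the set of typical $a$ with $aB_L=z^nB_L$. On this set, the conditional density of $aB_L'$ given $aB_L$ is at least $e^{-n(h(L_0)-h(L)+\delta N)}$. The volume is at most the reciprocal of this bound, so the term is at most $e^{-n(\Delta(L)-\delta N)}$. Now apply (4).

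(ii) Let $Y=XB_{L_0}'$, and now let $q$ denote its number of columns. By unimodularity, the messages are equivalent to $(z^n,Y^n)$ modulo $\Lambda$. The simulator replaces $Y^n\bmod\Lambda$ by a uniform point of $(\mathbb R^{mn}/\Lambda)^q$.

Condition on $z^n$. Then $Y^n$ is a fixed translate of the block of $Y'=Y-\mathbb E[Y|z]$, and translation preserves the uniform law. Let $f_a$ be the sub-density of $(Y')^n$ on the event that this block is typical and $\varphi=a$. Let $p_a$ be its mass and $F_a$ its periodization modulo $\Lambda^q$. By Cauchy–Schwarz,
$$\|F_a-p_aV^{-q}\|_1^2\le V^q\sum_{D\in\Lambda^q}\int f_a(t)f_a(t+D)\,dt-p_a^2 .$$

Take the expectation using (2). The zero lattice contributes $p_a^2$, which cancels. A nonzero primitive $L'\subseteq\mathbb Z^q$ contributes
$$V^{\operatorname{rank}L'}\int f_{a,L'}^2,$$
where $f_{a,L'}$ is the image of $f_a$ under $t\mapsto tB_{L'}$.

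These lattices $L'$ correspond bijectively to the primitive $L\supsetneq L_0$, with $h(Y'B_{L'})=h(L)-h(L_0)$. Typicality gives $f_{a,L'}\le e^{-n(h(L)-h(L_0)-\delta N)}$. The contribution is therefore at most $p_ae^{-n(\Delta(L)-\delta N)}$. By (4),
$$\sum_a\mathbb E\|F_a-p_aV^{-q}\|_1\le Ce^{-n\Delta_0/4}\sum_a\sqrt{p_a}\le Ce^{\gamma n/2-n\Delta_0/4}.$$
Restoring the atypical blocks and taking $\gamma$ small proves (ii).

(iii) The decoder's output has norm at most $C\sqrt n$. So (i) and Cauchy–Schwarz show that $\varepsilon$ is exponentially small.

Let $\theta$ be any scalar entry of $(y^\perp)^n$, and let $\theta'$ be $\theta$ clipped to $[-n,n]$. Apply (ii) to a sign $\varphi\in\{\pm1\}$ with conditional mean $\theta'/n$. This sign has mean zero and is independent of $M'$. Testing it against the sign of $\mathbb E[\theta|M]$ gives
$$\mathbb E\big|\mathbb E[\theta|M]\big|\le2ne^{-\gamma n}+\mathbb E|\theta-\theta'|.$$
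The fourth moment of $\mathbb E[\theta|M]$ is bounded, so Hölder's inequality makes its second moment exponentially small. This bounds $\eta$. ∎

Since $\varepsilon+\eta$ is an average over $\Lambda$, some fixed lattice also satisfies (iii). Part (ii) protects, for example, finely quantized values of any fixed and sufficiently small fraction of the samples. It does not say that $I(y^n;M\mid z^n)$ is small.

## IV. Arbitrarily Strong Privacy with Vanishing Utility Loss

### A. ASUP with a Strong Private Parameter

In this subsection, let $x=(x',g)$, where $g\sim\mathcal N(0,\sigma^2I)$ is independent of $x'$ and $u$ is a function of $x'$. Write $y=H_gg+y'$, and put
$$\Sigma'=\operatorname{Cov}(y'),\qquad A'=\operatorname{Cov}(u,y')\,\Sigma'^{-1}.$$
Only $\sigma$ varies.

**Theorem 2.** Suppose that one of the following holds:

(a) each agent's block of $A'$ is zero or has the same rank as $A'$;

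(b) each agent's block of $H_g$ is zero or has full column rank.

Then there is $\sigma_0$ such that, for $\sigma>\sigma_0$, ASUP is achievable if and only if (1) holds. The assumption is automatic if $u$ or $g$ is scalar.

*Proof.* Necessity is Lemma 1(i). For sufficiency, note that
$$\Sigma^{-1}H_g=\Sigma'^{-1}H_g(I+\sigma^2H_g^\top\Sigma'^{-1}H_g)^{-1}.$$
So (1) is equivalent to $A'H_g=0$, and in that case $U\Psi=A'$ for every $\sigma$.

Take $m=1$. In case (a), discard dependent rows of $A'$ and choose local coordinates in which its nonzero blocks are $[I\ \,0]$. In case (b), choose local coordinates in which the nonzero blocks of $H_g$ are $[I\ \,0]^\top$. In either case the rows of $A'$ lie in the real span of
$$L_0=\{a\in\mathbb Z^N:a^\top H_g=0\}.$$
Thus $z=XB_{L_0}$ determines $U\Psi y$ and is independent of $g$. By Lemma 1(ii), it remains to verify (3).

For $L\subseteq L_0$, the entropies $h(L)$ do not depend on $\sigma$ and are bounded below. Fix $v$ large enough that (3) holds for all $L\subsetneq L_0$.

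For the larger lattices, let $Y=XB'_{L_0}$. Its covariance given $z$ is $Q_\sigma=Q_0+\sigma^2FF^\top$, where $Q_0\succ0$ and $F=(B'_{L_0})^\top H_g$. By the definition of $L_0$, we have $F^\top a\ne0$ for every nonzero integer vector $a$. Only finitely many integer vectors have $a^\top Q_0a$ below a given bound. Hence
$$\mu_\sigma=\min_{a\ne0\ \text{integer}}a^\top Q_\sigma a\longrightarrow\infty\quad\text{as }\sigma\to\infty .$$
By Minkowski's theorem, every integer sublattice of rank $j$ has Gram determinant at least $(\mu_\sigma/C)^j$ under $Q_\sigma$. Therefore $h(L)-h(L_0)\ge\frac j2\log(\mu_\sigma/C)$ whenever $L\supsetneq L_0$ has rank $j+\operatorname{rank}L_0$. For large $\sigma$, this exceeds $jv$. ∎

### B. Necessary Conditions for All Mechanisms

Let $z=Ay$ be arbitrary, and let $K\subseteq[S]$. Let $c_K$ be a basis of the linear functionals of $y$ that are functions both of $y_K$ and of $z$. Extend it to a basis $(c_K,w_K)$ of the functionals of $z$, where $w_K$ has identity covariance and is independent of $c_K$.

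No nonzero functional of $w_K$ is a function of $y_K$, so
$$\Gamma_K=\operatorname{Cov}(w_K\mid y_K)\succ0.$$
Define
$$b(K)=h(y_K)-I(y_K;w_K).$$
Call $K$ *spanning* if $(y_K,z)$ determines $y$.

The next lemma says that, under emulation, the messages of a group reveal almost nothing about the part of $z$ that the group cannot compute itself.

**Lemma 3.** Fix $K$ and $\tau>0$. Let $\tilde c_K$ be $c_K$ plus independent $\mathcal N(0,\tau^2I)$ noise. Every block mechanism satisfies
$$\delta_K:=\tfrac1nI(w_K^n;M_K,\tilde c_K^n)\le C_\tau(\sqrt\varepsilon+\sqrt\eta)^{1/2},$$
where $C_\tau$ depends only on $\Sigma$, $A$, $K$ and $\tau$.

*Proof.* See Appendix B. ∎

**Theorem 3.** Suppose that $z$ can be emulated. For every $\delta>0$, there is a submodular function $r$ on the subsets of $[S]$, with $r(\emptyset)=0$, such that
$$r(K)\le b(K)+\delta\qquad\text{for all }K, \tag{5}$$
$$r([S])-r(K)\ge h(y)-b(K)-\delta\qquad\text{for all spanning }K. \tag{6}$$

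*Proof.* Choose $\tau>0$ with $\tau^2I\prec\Sigma$. Realize $y$ as $\bar y+\tau\zeta$, where $\bar y\sim\mathcal N(0,\Sigma-\tau^2I)$ and $\zeta\sim\mathcal N(0,I)$ are independent. The mechanism still acts on $y^n$. Put $\ell=\frac12\log(2\pi e\tau^2)$ and
$$r(K)=\tfrac1nI(\bar y^n;M_K)+N_K\ell .$$
The messages are conditionally independent given $(\bar y^n,\omega)$. Hence $r$ is submodular and $r(\emptyset)=0$.

Below, $o_\tau(1)$ tends to zero with $\tau$, uniformly over mechanisms. In particular, $I(\zeta;y)=o_\tau(1)$. Fix $K$, and abbreviate $w=w_K$ and $Z=(M_K,\tilde c_K^n)$. Note that $Z$ is generated from $y_K^n$ and independent randomness.

*Upper bound.* We have
$$I(\bar y^n;M_K)=I(\bar y_K^n;M_K)\le I(\bar y_K^n;Z,w^n)-I(\bar y_K^n;w^n\mid Z).$$
By data processing, the first term on the right is at most
$$nI(\bar y_K;y_K,w)=n\big[h(\bar y_K)-N_K\ell+I(\zeta_K;y_K,w)\big]\le n\big[h(y_K)-N_K\ell+o_\tau(1)\big].$$
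The second mutual information equals $I(w^n;\bar y_K^n,Z)-n\delta_K$, which is at least $nI(\bar y_K;w)-n\delta_K$. Since $\Gamma_K\succ0$, we have $I(\bar y_K;w)=I(y_K;w)+o_\tau(1)$. Thus
$$r(K)\le b(K)+\delta_K+o_\tau(1). \tag{7}$$

*Lower bound.* Let $K\neq[S]$ be spanning. Counting dimensions gives $\dim w=N_{K^c}$. So $w=Fy_{K^c}+F'y_K$ with $F$ square, and $F$ is invertible because $\Gamma_K\succ0$. Put
$$\bar w=w-\tau F\zeta_{K^c}=F\bar y_{K^c}+F'y_K .$$
Given $(\bar y^n,\omega)$, the messages $M_{K^c}$ are independent of $(y_K^n,Z)$. Therefore
$$I(\bar y^n;M_{K^c}\mid M_K)=I(\bar y^n,y_K^n,\tilde c_K^n;M_{K^c}\mid M_K)\ge h(\bar w^n\mid Z)-h(\bar w^n\mid M).$$

Since $\zeta_{K^c}^n$ is independent of $(\bar w^n,Z)$,
$$h(\bar w^n\mid Z)=h(w^n\mid Z)-I(w^n;\zeta_{K^c}^n\mid Z)\ge n\big[h(w)-\delta_K-I(\zeta;y)\big].$$
The vector $F^{-1}(\bar w^n-\mathbb E[w^n|M])$ has $L^2$ norm at most $\sqrt n(\tau\sqrt{N_{K^c}}+C\sqrt\varepsilon)$. The Gaussian maximum entropy bound then gives
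$$h(\bar w^n\mid M)\le n\big[\log|\det F|+N_{K^c}\ell+C\sqrt\varepsilon/\tau\big].$$
Finally,
$$h(w)-\log|\det F|=I(y_K;w)+h(y_{K^c}\mid y_K)=h(y)-b(K).$$
Combining these estimates yields
$$r([S])-r(K)\ge h(y)-b(K)-\delta_K-C\sqrt\varepsilon/\tau-o_\tau(1). \tag{8}$$

For $K=[S]$, (6) is trivial. First choose $\tau$ small, and then choose a mechanism with $\varepsilon$ and $\eta$ small. By Lemma 3, (7) and (8) give (5) and (6). ∎

To compare this converse with Theorem 1, we need one more lemma. For $d_1,\dots,d_S>0$, write
$$D=\operatorname{diag}(d_1,\dots,d_S),\qquad d^K=\prod_{i\in K}d_i,\qquad s(K)=\sum_{i\in K}1/d_i.$$

**Lemma 4.** Let $B$ be an integer $S\times j$ matrix of rank $j$.

(i) If $\mathbf 1$ is in the column span of $B$, then $\det(B^\top DB)\ge d^T\sum_{i\notin T}d_i$ for some $T$ with $|T|=j-1$.

(ii) If $\mathbf 1^\top B=0$, then $\det(B^\top DB)\ge d^Ks(K)$ for some $K$ with $|K|=j+1$.

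The first bound is the Gram determinant of the lattice generated by $\mathbf 1$ and the coordinate vectors indexed by $T$. The second is that of the lattice of zero-sum integer vectors supported on $K$.

*Proof.* See Appendix C. ∎

### C. Threshold for Sum Networks

Let every $N_i$ equal $m$, and let $z=\sum_iy_i$. Any $A$ with square invertible blocks reduces to this case. With $X=[y_1,\dots,y_S]$, define
$$\alpha=\min_{\emptyset\ne T\subsetneq[S]}\frac{h(y_T\mid z)}{|T|},\qquad 
\alpha^*=\min_{L\supsetneq\mathbb Z\mathbf 1}\frac{h(L)-h(z)}{\operatorname{rank}L-1}.$$
Extrema over $L$, here and below, range over primitive lattices and are attained by Lemma 2(ii).

**Theorem 4.** The sum can be emulated if $h(z)<\alpha^*$, and cannot be emulated if $h(z)>\alpha$. In each of the following cases $\alpha^*=\alpha$. The displayed inequality is then sufficient, and its non-strict form is necessary.

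(i) $S=2$, with any $m$ and any $\Sigma\succ0$:
$$\det\operatorname{Cov}(z)<\det\operatorname{Cov}(y_1\mid z). \tag{9}$$

(ii) $m=1$, and $\operatorname{Cov}(y\mid z)$ is the covariance of independent Gaussian variables with variances $d_i$, conditioned on their sum:
$$\operatorname{Var}(z)<\min_{\emptyset\ne T\subsetneq[S]}\left(d^T\,\frac{\sum_{i\notin T}d_i}{\sum_id_i}\right)^{1/|T|}.$$

*Proof.* If $h(z)<v<\alpha^*$, then (3) holds for $L_0=\mathbb Z\mathbf 1$, and Theorem 1 applies.

For the converse, $c_T$ is empty when $T$ is a proper subset, so $b(T)=h(y_T\mid z)$. Each set $[S]\setminus\{i\}$ is spanning and satisfies $h(y)-b([S]\setminus\{i\})=h(z)$. Submodularity and Theorem 3 give
$$h(y_T\mid z)+\delta\ge r(T)\ge\sum_{i\in T}\big(r([S])-r([S]\setminus\{i\})\big)\ge|T|\,(h(z)-\delta).$$
Letting $\delta\to0$ gives $h(z)\le\alpha$.

The lattice generated by $\mathbf 1$ and the coordinate vectors indexed by $T$ has $h(L)-h(z)=h(y_T\mid z)$. Hence $\alpha^*\le\alpha$. For $S=2$, the only candidate is $L=\mathbb Z^2$, which proves (i).

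In case (ii), $h(L)-h(z)$ depends only on $\operatorname{Cov}(y\mid z)$. For $L$ of rank $j$, it equals
$$\frac{j-1}2\log(2\pi e)+\frac12\log\frac{\det(B_L^\top DB_L)}{\sum_id_i}.$$
Lemma 4(i) gives $\alpha^*\ge\alpha$ and the stated formula. ∎

Case (ii) includes every exchangeable $\Sigma$. Inequality (9) can be written as $2h(z)<h(y)$. This is the continuous form of the condition under which the code of [9] is cheaper than describing both sources. Here the same condition is necessary, up to equality, for every mechanism, although the messages have no rate constraint.

### D. Threshold for Difference Networks

Again let every $N_i$ equal $m$, and now let $z=(y_i-y_1)_{i\ge2}$. Emulation means hiding the common component of the readings while releasing their differences. Let $z_K$ be the differences between the agents in $K$ and one fixed member of $K$. Put $L_0=\{a\in\mathbb Z^S:\mathbf 1^\top a=0\}$, and define
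$$\beta=\max_{\emptyset\neq K\subsetneq[S]}\frac{h(z)-h(z_K)}{S-|K|},\qquad
\beta^*=\max_{L\subsetneq L_0}\frac{h(z)-h(L)}{S-1-\operatorname{rank}L}.$$

**Theorem 5.** The differences can be emulated if $h(y_1\mid z)>\beta^*$, and cannot be emulated if $h(y_1\mid z)<\beta$.

Suppose that $m=1$ and $y_i=g+y_i'$, where $g\sim\mathcal N(0,\sigma^2)$ and the $y_i'\sim\mathcal N(0,d_i)$ are mutually independent. Then $\beta^*=\beta$. The inequality
$$\sigma^2+\frac1{s([S])}>\max_{\emptyset\ne K\subsetneq[S]}\left(\frac{s([S])}{s(K)}\prod_{i\notin K}d_i\right)^{1/(S-|K|)} \tag{10}$$
is sufficient, and its non-strict form is necessary.

*Proof.* The only primitive lattice strictly containing $L_0$ is $\mathbb Z^S$, and $h(\mathbb Z^S)-h(L_0)=h(y_1\mid z)$. Any $v$ with $\beta^*<v<h(y_1\mid z)$ therefore satisfies (3).

For the converse, every nonempty $K$ is spanning, and we may take $c_K=z_K$. For $j\in K$,
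$$I(y_K;w_K)=I(y_K;z\mid z_K)=h(y_j\mid z_K)-h(y_1\mid z).$$
Thus $b(K)=h(z_K)+h(y_1\mid z)$ and $h(y)-b(K)=h(z)-h(z_K)$. Submodularity and Theorem 3 give
$$h(z)-h(z_K)-\delta\le r([S])-r(K)\le\sum_{i\notin K}r(\{i\})\le(S-|K|)\big(h(y_1\mid z)+\delta\big).$$
Letting $\delta\to0$ gives $h(y_1\mid z)\ge\beta$.

In the scalar model, $\operatorname{Cov}(XB_L)=B_L^\top DB_L$ for $L\subseteq L_0$. Lemma 4(ii) gives $\beta^*=\beta$ and $\det\operatorname{Cov}(z_K)=d^Ks(K)$. Since $\operatorname{Var}(y_1\mid z)=\sigma^2+1/s([S])$, inequality (10) follows. ∎

## V. Numerical Examples

The following values are evaluations of the exact formulas.

**Example 1 (common private signal).** Let $y_i=g+a_i+\xi_i$, with all terms independent and $\operatorname{Var}(g)=\sigma^2$. The local signals $a_i$ have a common positive variance, as do the noises $\xi_i$, and $\operatorname{Var}(a_i+\xi_i)=1$. The public parameters are the differences $a_i-a_1$.

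The public estimates are proportional to $y_i-y_1$, and the private estimate is proportional to $\sum_iy_i$. So the network is complete and satisfies (1). By Remark 1, linear mechanisms with vanishing utility loss give no privacy for any $\sigma$.

By concavity of the logarithm, the maximum in (10) is attained at $|K|=1$. Lemma 1(iii) then shows that ASUP is achievable above, and impossible below, the threshold
$$\sigma^2=S^{1/(S-1)}-\frac1S .$$

| $S$ | 2 | 3 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| Threshold on $\sigma^2$ | 1.5 | 1.399 | 1.192 | 1.038 | 1 |

In a large network, the private signal can thus be hidden completely when it is slightly stronger than the rest of each reading.

**Example 2 (two scalar agents).** Let $y_1,y_2$ have unit variances and correlation $\rho$, and let $z=y_1-ay_2$ with $a>0$. Condition (9), applied to $(y_1,-ay_2)$, becomes
$$a+\frac1a<2\rho+\sqrt{1-\rho^2}.$$
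Emulation is therefore possible on an open set of models. For $a=1$, the threshold is $\rho=3/5$.

## VI. Conclusion

Over long blocks, correlated Gaussian observations can allow agents with no shared secret to match a trusted curator. We gave a lattice mechanism that does so and a converse that holds for all block mechanisms. The two coincide for two-agent sums and for the scalar sum and difference networks of Theorems 4 and 5.

Several questions remain. We have not settled equality at the thresholds. For general covariances and $S\ge3$, our sufficient conditions involve all integer sublattices, while the necessary ones involve only subsets of agents, and the two can differ. The converse applies to ASUP through Lemma 1(iii), so it needs a complete network. We have also not treated the case without a prior, or the complexity of decoding.

## Appendix A: Proof of Lemma 2

(i) We use the Siegel–Rogers mean value theorem [19], [20]. It states that, for a Haar-random lattice of covolume $V$ in $\mathbb R^d$, for $1\le j<d$ and for Borel $f\ge0$, the expected sum of $f$ over linearly independent $j$-tuples of lattice vectors is $V^{-j}\int_{\mathbb R^{d\times j}}f$.

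Group the matrices $D\in\Lambda^q$ by their integer kernel $L=\{a\in\mathbb Z^q:Da=0\}$, which is primitive. Since $[B_L,B_L']$ is unimodular, the map $D\mapsto DB_L'$ is a bijection from the matrices with kernel $L$ onto the linearly independent $(q-\operatorname{rank}L)$-tuples in $\Lambda$. Applying the theorem to each group gives (2).

(ii) The covariance of $X$ is bounded below by a positive multiple of the identity. Hence
$$h(L)\ge\tfrac m2\log\det(B_L^\top B_L)-C.$$
By Cauchy–Binet, this determinant is the squared norm of the integer vector of maximal minors of $B_L$. That vector and the rank determine $L$. So the number of primitive lattices with determinant at most $t$ is polynomially bounded in $t$, and the series converges for large $s$. ∎

## Appendix B: Proof of Lemma 3

We may assume that $w_K$ is nonempty. We omit the superscript $n$ and the subscript $K$ on $c,\tilde c,w,\Gamma$. Matrices act sample by sample, $\|\cdot\|_2$ is the $L^2$ norm of a random vector, and constants may depend on $\tau$.

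*Step 1: a convex potential.* Let $O=(\tilde c,w)$. Given $(y_K,M_K)$, this vector is Gaussian with mean $\mu=(c,\mathbb E[w|y_K])$ and covariance $\Gamma_0=\operatorname{diag}(\tau^2I,\Gamma)$. Its density given $M_K$ is therefore $q(o)e^{\psi(o)}$, where $q$ is the $\mathcal N(0,\Gamma_0)$ density and
$$\psi(o)=\log\mathbb E\Big[\exp\big(\langle o,\Gamma_0^{-1}\mu\rangle-\tfrac12\langle\mu,\Gamma_0^{-1}\mu\rangle\big)\,\Big|\,M_K\Big].$$
The function $\psi$ depends on $M_K$. It is smooth and convex, and $\nabla\psi(O)=\Gamma_0^{-1}\mathbb E[\mu\mid O,M_K]$. In particular, $\|\nabla\psi(O)\|_2^2\le Cn$.

Let $w^\circ$ be an independent copy of $w$, and put $O^\circ=(\tilde c,w^\circ)$. Consider the log-ratio of the density of $w$ given $(\tilde c,M_K)$ to its marginal density. Evaluated at $w$, its mean is $I(w;M_K,\tilde c)$. Evaluated at $w^\circ$, its mean is at most zero by Jensen's inequality. When we subtract the two, the terms depending only on $(\tilde c,M_K)$ cancel, and the Gaussian terms have equal means. Hence
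$$I(w;M_K,\tilde c)\le\mathbb E\psi(O)-\mathbb E\psi(O^\circ).$$

*Step 2: smoothing.* For $0<\lambda\le1$, let
$$\psi_\lambda(o)=\min_{o'}\Big\{\psi(o')+\frac{\|o-o'\|^2}{2\lambda}\Big\}$$
be the Moreau envelope [18]. Its gradient is $1/\lambda$-Lipschitz and satisfies $\|\nabla\psi_\lambda\|\le\|\nabla\psi\|$. By convexity, $\psi-\frac\lambda2\|\nabla\psi\|^2\le\psi_\lambda\le\psi$. Thus
$$I(w;M_K,\tilde c)\le C\lambda n+\mathbb E\psi_\lambda(O)-\mathbb E\psi_\lambda(O^\circ). \tag{11}$$

*Step 3: interpolation.* For $0\le\theta\le\pi/2$, put $O_\theta=(\tilde c,\ w\cos\theta+w^\circ\sin\theta)$. Let $\nu=w-\mathbb E[w|y_K]$, and define
$$\chi=w^\circ\cos\theta-\Gamma^{-1}\nu\sin\theta,\qquad a=\Gamma^{-1}\nu-w .$$
The Gaussian pair $(\nu,w^\circ)$ is independent of $(y_K,M_K,\tilde c)$. Also, $\chi$ is uncorrelated with $\nu\cos\theta+w^\circ\sin\theta$. Hence $\chi$ is centered and independent of $(M_K,O_\theta)$.

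The derivative of the second component of $O_\theta$ is $\chi+a\sin\theta$. Therefore
$$\frac d{d\theta}\mathbb E\psi_\lambda(O_\theta)=\sin\theta\ \mathbb E\big\langle\nabla_w\psi_\lambda(O_\theta),a\big\rangle. \tag{12}$$
We have $\operatorname{Cov}(a,c)=0$ and $\operatorname{Cov}(a,w)=\Gamma^{-1}\Gamma-I=0$. So $a$ is a linear function of $y$ that is uncorrelated with $z$, which makes it a linear function of $y^\perp$. It follows that
$$\|a\|_2\le C\sqrt n,\qquad\|\mathbb E[a|M]\|_2\le C\sqrt{n\eta}.$$

*Step 4: use of utility and privacy.* Obtain $\hat O_\theta$ from $O_\theta$ by replacing $c$ and $w$ with their conditional means given $M$. Keep $w^\circ$ and the noise in $\tilde c$ unchanged. Since $c$ and $w$ are linear in $z$, we have $\|O_\theta-\hat O_\theta\|_2\le C\sqrt{n\varepsilon}$. Replacing $O_\theta$ by $\hat O_\theta$ on the right of (12) therefore changes it by at most $Cn\sqrt\varepsilon/\lambda$.

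The vector $\nabla_w\psi_\lambda(\hat O_\theta)$ is a function of $M$ and of noise independent of $(y,M)$. So in its expected inner product with $a$, we may replace $a$ by $\mathbb E[a|M]$. Moreover,
$$\|\nabla\psi_\lambda(\hat O_\theta)\|_2\le\|\nabla\psi(O)\|_2+\|\hat O_\theta-O\|_2/\lambda\le C\sqrt n/\lambda .$$
The derivative in (12) is thus at most $Cn(\sqrt\varepsilon+\sqrt\eta)/\lambda$ in absolute value. Integrating and substituting into (11) gives
$$\delta_K\le C\Big(\lambda+\frac{\sqrt\varepsilon+\sqrt\eta}\lambda\Big).$$
Both $\varepsilon$ and $\eta$ are bounded by constants, so optimizing over $\lambda\in(0,1]$ proves the lemma. ∎

## Appendix C: Proof of Lemma 4

Call a set $J$ of $j$ row indices a *basis* if the minor $\det B_J$ is nonzero. The minors are integers, so Cauchy–Binet gives
$$\det(B^\top DB)=\sum_{|J|=j}(\det B_J)^2d^J\ge\sum_{J\ \text{basis}}d^J.$$
Fix a basis $J$.

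(i) Let $i_0\in J$ maximize $d_i$ over $J$, and put $T=J\setminus\{i_0\}$. The basis $J$ has weight $d^Td_{i_0}$. No row of $B$ is zero, since $\mathbf 1$ is in its column span. So each $i\notin J$ can replace some element of $J$ to give a basis, whose weight is at least $d^Td_i$. These bases are distinct. Adding the weights proves (i).

(ii) Let $i_0\notin J$ minimize $d_i$ outside $J$, and put $K=J\cup\{i_0\}$. The basis $J$ has weight $d^K/d_{i_0}$. The rows sum to zero. So for each $i\in J$, some row outside $J$ has a nonzero coefficient on row $i$ when expanded in the basis $J$. Exchanging the two gives a basis of weight at least $d^K/d_i$. These bases are distinct. Adding the weights proves (ii).

For the two lattices named in the lemma, the nonzero minors equal $\pm1$. They are indexed, respectively, by $T\cup\{i\}$ with $i\notin T$, and by $K\setminus\{i\}$ with $i\in K$. This gives the stated determinants. ∎
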